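# What scattering transforms can hear in a sequence of chords

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scattering transform is a standard model for deep convolutional networks, but it never combines its channels. We determine what it can discriminate when its filters, width and depth are free, provided that the filters have zero mean and frame bound at most 1, and that the coefficients are averaged over the whole signal. Our signals are one-dimensional textures made of long, independent chords of $K$ pure tones, whose frequencies have a bounded joint density.

Two such textures can be separated with a margin bounded away from zero if and only if their frequency distributions are far apart in a cut distance, built on integer combinations of the frequencies. A single second-order coefficient then suffices, with a possibly smaller margin. By contrast, a two-layer network with one channel-mixing matrix detects the total variation distance. On an explicit harmonicity test, such a network keeps a margin of $1/3$, while the best margin of all scattering transforms, including infinitely deep ones, tends to zero.

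## I. Introduction

The scattering transform [1] alternates convolutions and pointwise nonlinearities along the branches of a tree. It is an effective representation for textures and sounds [2], [3], and one of the few deep convolutional architectures that can be analyzed in detail.

Waldspurger [4] identified the main theoretical question as that of knowing which properties of a signal it captures, and which ones it misses. She proved that, for band-limited signals, the coefficients decay exponentially with their order, even when the wavelets are real-valued. She suggested that low orders could therefore be studied on their own. Getter [7] has since proved a polynomial decay, on Sobolev inputs, for arbitrary Parseval filter banks with a low-pass channel.

Experiments show that scattering does miss something. In [5], inserting learned linear combinations of the channels between the layers lowers the top-5 error on ImageNet from 54.1% to 15.2%. This leaves open whether combining channels is necessary. Scattering can be defined with general filters and nonlinearities [6], and a well-chosen, very wide or very deep tree might do equally well.

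We answer these questions for textures made of long chords of $K$ pure tones, with frequencies $\omega\in\mathbb R^K$ drawn from a bounded density. We allow all globally averaged scattering transforms with zero-mean filters and frame bound at most 1. We measure discrimination by the distance between the representations, which we call the margin.

- Such a transform only detects the probabilities of conjunctions of conditions on the *combination tones* $m\cdot\omega$, $m\in\mathbb Z^K$. Each such probability can be detected at order two.
- A network with two layers and one mixing matrix detects the probability of any event. It can test whether two tones are high harmonics of a common fundamental, and scattering transforms can only do so with a vanishing margin.
- Real-valued filters, the case added in [4], solve problems on which all transforms with analytic filters fail.

It is known that second-order wavelet coefficients measure differences of frequencies [3], [8]. It is also known that wavelet scattering is insensitive to frequency-dependent time shifts [9]. These facts concern particular filters. The separation capacity studied in [10] counts linearly separable dichotomies, with no constraint on the margin. To our knowledge, no earlier result separates a shallow convolutional network from all scattering transforms at once.

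Our cut distance is modelled on the cut norm of [11] and the cylinder intersections of [12]. Lemma IV.1 is a version on the torus of the decay argument of [7]. Lemma F.1 uses the Cauchy–Schwarz method of [13], for oscillatory integrals of the kind studied in [14].

Section II contains the definitions and Section III the results. Section IV proves the main theorem, with the help of lemmas established in the appendices.

## II. Definitions

### A. Scattering transforms

We write $\hat\psi(\xi)=\int\psi(t)e^{-2\pi i\xi t}dt$. A *path* $p$ is a finite sequence of nonnegative integers. Its length is $|p|$, and $pj$ is the path obtained by appending $j$.

A *scattering transform* is specified by giving, for each nonempty path $p$, a filter $\psi_p\in L^1(\mathbb R,\mathbb C)$ and a 1-Lipschitz map $\rho_p:\mathbb C\to\mathbb R^+$ with $\rho_p(0)=0$. Examples of $\rho_p$ are the modulus and the positive part of the real part. Filters may be zero. We require, for all $p$, $j$ and $\xi$,

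$$\frac12\sum_j\left(|\hat\psi_{pj}(\xi)|^2+|\hat\psi_{pj}(-\xi)|^2\right)\le1,\qquad \hat\psi_{pj}(0)=0.\tag{1}$$

For a bounded real stationary process $X$, we set

$$U[\varnothing]X=X,\qquad U[pj]X=\rho_{pj}\big(U[p]X\star\psi_{pj}\big),\qquad S[p]X=\mathbb E\,U[p]X(0),$$

and $SX=(S[p]X)_p$, with the $\ell^2$ norm. With wavelets at all scales and the modulus, this is the expected scattering of [1].

The spectral measure of a real stationary process $Z$ is even, and has mass at least $(\mathbb EZ)^2$ at the origin. So (1) gives

$$(\mathbb EZ)^2+\sum_j\mathbb E|Z\star\psi_{pj}|^2\le\mathbb EZ^2.\tag{2}$$

Iterating, we get $\|SX-SX'\|^2\le\mathbb E|X-X'|^2$ for jointly stationary $X,X'$.

We call the transform *analytic* if, whenever $|p|=1$, $\hat\psi_p$ vanishes on $\mathbb R^-$ and $\rho_p$ is the modulus.

A *mixing network* is a map

$$\Theta X=\Big(\mathbb E\Big|\psi'\star\sum_cP_{b,c}\,|X\star\psi_c|\Big|\Big)_b .$$

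Here $(\psi_c)$ is a finite family of analytic filters satisfying (1), $P$ is a matrix of operator norm at most 1, and $\psi'\in L^1$ satisfies $|\hat\psi'|\le1$ and $\hat\psi'(0)=0$. This is a two-layer scattering transform with a matrix inserted between the layers. It is nonexpansive in the same sense as $S$.

### B. Textures of chords

We fix $K\ge2$, and set

$$\Omega=\prod_{k=1}^K[2k-1,2k],\qquad F(\theta)=\sqrt{2/K}\,\sum_{k=1}^K\cos(2\pi\theta_k),\quad\theta\in\mathbb T^K=(\mathbb R/\mathbb Z)^K.$$

Let $\mu$ be a probability measure on $\Omega$ that has a density. We draw independently $\omega^n\sim\mu$ and $\theta^n$ uniform on $\mathbb T^K$, for $n\in\mathbb Z$, and $\tau$ uniform on $[0,1)$. The texture with chord duration $T$ is

$$X^\mu_T(t)=F(\theta^n+t\omega^n)\qquad\text{for }(n+\tau)T\le t<(n+1+\tau)T.$$

It is bounded, stationary and ergodic, with unit variance.

The *margin* of $S$ between $\mu$ and $\nu$ is

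$$d_S(\mu,\nu)=\limsup_{T\to\infty}\|SX^\mu_T-SX^\nu_T\|.$$

Suppose that a classifier, applied to the coefficients, is at least 1 on $X_T^\mu$ and at most 0 on $X_T^\nu$ for all large $T$. Its Lipschitz constant is then at least $1/d_S(\mu,\nu)$.

The letter $C$ denotes constants that only depend on $K$.

## III. Main statements

Let $\mathcal M\subset\mathbb Z^K\setminus\{0\}$ be finite. An *$\mathcal M$-cell* is a set

$$\Pi=\{\omega\in\Omega:\ m\cdot\omega\in A_m\text{ for all }m\in\mathcal M\},$$

where the $A_m\subset\mathbb R$ are arbitrary Borel sets. The associated *cut distance* is

$$\|\mu-\nu\|_{\mathcal M}=\sup_\Pi|\mu(\Pi)-\nu(\Pi)|.$$

Let $(\mathbf e_k)$ be the canonical basis, and $\Lambda=\{m\in\mathbb Z^K:\sum_km_k=0\}$. We define

$$\mathcal M_H=\{m\in\mathbb Z^K:0<|m|_\infty\le H\},\qquad \mathcal M_H^a=(\mathcal M_H\cap\Lambda)\cup\{\mathbf e_1,\dots,\mathbf e_K\}.$$

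The main theorem says that these distances govern what scattering transforms can separate.

**Theorem III.1.** *Let $\mu,\nu$ have densities bounded by $B$, and let $H\ge2$ be an integer.*

1. *Every scattering transform satisfies*
$$d_S(\mu,\nu)^2\le CH^{-\frac1{K+2}}+B\,e^{CH^{K+1}}\,\|\mu-\nu\|_{\mathcal M_H}^{\,2^{-H}}.$$
2. *For any $\delta>0$, there is $c=c(K,B,H,\delta)>0$ with the following property. If $\|\mu-\nu\|_{\mathcal M_H}\ge\delta$, there are zero-mean Schwartz filters $\psi,\psi'$, with $|\hat\psi|,|\hat\psi'|\le1$, such that*
$$\lim_{T\to\infty}\Big|\,\mathbb E\big||X^\mu_T\star\psi|\star\psi'\big|-\mathbb E\big||X^\nu_T\star\psi|\star\psi'\big|\,\Big|\ge c.\tag{3}$$
3. *With $\mathcal M_H^a$ in place of $\mathcal M_H$, Statement 1 holds for analytic transforms, and Statement 2 holds with $\psi$ analytic. If $K=2$, analytic transforms also satisfy*
$$d_S(\mu,\nu)^2\le CB\,\|\mu-\nu\|_{\mathcal M_1^a}^{1/10}.$$

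A first consequence makes precise, for these textures, the suggestion of [4] that high orders can be left aside.

**Corollary III.2.** *For any $B$ and $\epsilon>0$, there is $c=c(K,B,\epsilon)>0$ with the following property. If $\mu,\nu$ have densities bounded by $B$, and $d_S(\mu,\nu)\ge\epsilon$ for some scattering transform, then (3) holds for a single second-order coefficient, with suitable filters.*

To see this, choose $H$ so that the first term in Statement 1 is at most $\epsilon^2/2$. This bounds $\|\mu-\nu\|_{\mathcal M_H}$ from below, and Statement 2 applies.

Mixing networks are not restricted to cells.

**Theorem III.3** (Proof in Appendix E)**.** *There is $c_K>0$ such that, for any $\mu,\nu$ with densities, some mixing network satisfies*

$$\lim_{T\to\infty}\|\Theta X_T^\mu-\Theta X_T^\nu\|\ge c_K\sup_{A\subset\Omega}|\mu(A)-\nu(A)|.$$

We now take $K=2$ and give explicit examples. For a function $\Phi$ on $\Omega$ and an integer $N$, let $\mu_N$ and $\nu_N$ be the uniform distributions on

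$$\Omega_N^0=\{\operatorname{dist}(N\Phi,\mathbb Z)\le\tfrac1{10}\}\quad\text{and}\quad\Omega_N^1=\{\operatorname{dist}(N\Phi,\mathbb Z+\tfrac12)\le\tfrac1{10}\}.$$

When $\Phi=\omega_2/\omega_1$, we view the lower tone as the $N$-th harmonic of the fundamental $\omega_1/N$. Under $\mu_N$, the upper tone is close to another harmonic. Under $\nu_N$, it lies about halfway between two harmonics.

**Theorem III.4** (Proof in Appendix F)**.** *Let $\Phi=\omega_2/\omega_1$, and let $N$ be large enough.*

1. *A mixing network with $O(N^2)$ channels satisfies $\|\Theta X_T^{\mu_N}-\Theta X_{T'}^{\nu_N}\|\ge1/3$ for all large $T,T'$.*
2. *Every scattering transform satisfies $d_S(\mu_N,\nu_N)\le C(\log\log N)^{-1/16}$. If it is analytic, then $d_S(\mu_N,\nu_N)\le CN^{-1/320}$.*
3. *If all the filters of $S$ are supported in $[-\ell,\ell]$, then, for every $T$,*
$$\|SX_T^{\mu_N}-SX_T^{\nu_N}\|\le C(\log\log N)^{-1/16}+C(\ell/T)^{1/8}.$$

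In Statements 2 and 3, the transform may depend on $N$ and have infinite width and depth. The next example shows that analyticity is a real restriction, and that order two cannot be replaced by order one in Corollary III.2.

**Theorem III.5** (Proof in Appendix F)**.** *Let $\Phi=(\omega_1+\omega_2)^4$. As $N\to\infty$, $d_S(\mu_N,\nu_N)\to0$ uniformly over all transforms that are analytic or have a single layer. For every large $N$, (3) holds with real-valued filters and $c=1/25$.*

These results concern margins, and do not assert that the coefficients are exactly equal. They do not cover filters whose length grows with $T$, or classifiers that combine the channels before the time average. We do not claim that the rates are optimal.

## IV. Proof of Theorem III.1

### A. Reduction to the torus

On $\mathbb T^K$, we write $e_m(\theta)=e^{2\pi im\cdot\theta}$, and $\|\cdot\|$ for the $L^2$ norm. The *spectrum* of $u$ is the set of $m$ such that $\hat u(m)\neq0$. We set

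$$\mathcal D(u)=\sum_m|m|^2|\hat u(m)|^2,\qquad\mathcal E(u)=\|u\|^2+\mathcal D(u),$$

so that $\|F\|=\mathcal D(F)=1$.

During a chord with frequencies $\omega$, the filter $\psi_p$ acts as the operator

$$\Psi^\omega_pu(\theta)=\int u(\theta-t\omega)\psi_p(t)\,dt,$$

which multiplies $\hat u(m)$ by $\hat\psi_p(m\cdot\omega)$. We define

$$u^\omega_\varnothing=F,\qquad u^\omega_{pj}=\rho_{pj}(\Psi^\omega_{pj}u^\omega_p),\qquad s_p(\omega)=\int_{\mathbb T^K}u_p^\omega\ \ge0.$$

When $u$ is real, $|\hat u|$ is even, so (1) yields

$$\hat u(0)^2+\sum_j\|\Psi^\omega_{pj}u\|^2\le\|u\|^2,\qquad\sum_j\mathcal D(\Psi_{pj}^\omega u)\le\mathcal D(u).\tag{4}$$

The maps $\rho_p$ do not increase $\|\cdot\|$. They do not increase $\mathcal D$ either, since they contract difference quotients.

The energy decays at a rate that does not depend on the filters.

**Lemma IV.1** (Proof in Appendix A)**.** *For all $\omega$ and $n\ge1$,*

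$$\sum_{|p|\ge n}s_p(\omega)^2\le\sum_{|p|=n}\|u_p^\omega\|^2\le Cn^{-\frac2{K+2}}.$$

Because the channels never meet again, the margin is controlled by the laws of the $s_p$ taken one at a time. We set

$$\Delta_S=\sum_p\int_0^\infty|\mu(s_p>x)-\nu(s_p>x)|\,2x\,dx.$$

**Lemma IV.2** (Proof in Appendix B)**.**

*(a) For each $p$, $S[p]X_T^\mu\to\int s_p\,d\mu$ as $T\to\infty$.*

*(b) $d_S(\mu,\nu)^2\le\Delta_S$.*

*(c) If all filters are supported in $[-\ell,\ell]$, then*

$$\|SX^\mu_T-SX^\nu_T\|\le d_S(\mu,\nu)+C(\ell/T)^{\frac1{2K+4}}.$$

### B. The upper bounds

Let $\varphi_p(y)=\int_0^y2x\operatorname{sign}\big(\mu(s_p>x)-\nu(s_p>x)\big)dx$. Then

$$|\varphi_p(y)-\varphi_p(y')|\le|y^2-y'^2|,\qquad \Delta_S=\int\sum_p\varphi_p(s_p)\,d(\mu-\nu).$$

For $p\ne\varnothing$, $\omega\in\mathbb R^K$ and $z\in L^2(\mathbb T^K,\mathbb C)$, we define $G_p^0=0$ and

$$G_p^{n+1}(\omega,z)=\varphi_p\Big(\int\rho_p(z)\Big)+\sum_jG^n_{pj}\big(\omega,\Psi^\omega_{pj}\rho_p(z)\big).\tag{5}$$

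As $s_\varnothing=0$, we have

$$\sum_{|p|\le D}\varphi_p(s_p(\omega))=\sum_jG_j^D(\omega,\Psi_j^\omega F).\tag{6}$$

Each $G=G_p^n$ has the following two properties.

**(P1)** $G(\omega,0)=0$, and $|G(\omega,z)-G(\omega,z')|\le\|z-z'\|(\|z\|+\|z'\|)$.

This follows by induction from (4) and the Cauchy–Schwarz inequality.

**(P2)** If the spectrum of $z$, or that of $\rho_p(z)$, lies in a line $\mathbb Rm$, then $G(\omega,z)$ depends on $\omega$ only through $m\cdot\omega$.

Indeed, having spectrum in a subgroup of $\mathbb Z^K$ means being invariant under a group of translations. Filters and pointwise maps preserve this invariance, so all later filters are only evaluated at multiples of $m\cdot\omega$.

We fix $\mathcal M\subset\mathcal M_H$ containing $\mathbf e_1,\dots,\mathbf e_K$, and set $\delta=\|\mu-\nu\|_{\mathcal M}\le1$. We may assume $\delta>0$, since otherwise $\mu=\nu$. For a bounded real Borel function $g$ on $\Omega$, let

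$$[g]=\frac1B\sup_\Pi\Big|\int_\Pi g\,d(\mu-\nu)\Big|,$$

where $\Pi$ runs over $\mathcal M$-cells. This seminorm satisfies

$$[1_\Pi g]\le[g],\qquad[g]\le\|g\|_{L^1(\Omega)},\qquad[f(m\cdot\omega)]\le2\delta\sup|f|\quad(m\in\mathcal M).\tag{7}$$

The first inequality holds because cells are stable under intersection. The last one follows by integrating over the level sets of the positive and negative parts of $f$.

We say that $g$ is *$(\beta,\alpha)$-small* if $g=g'+g''$, with $|g'|\le\beta$ everywhere and $[g'']\le\alpha$. The central lemma propagates this property through a layer, with constants that do not depend on the number of filters.

**Lemma IV.3** (Proof in Appendix C)**.** *Let $\mathcal L\subset\mathcal M$ have at most $r$ elements, let $v$ have spectrum in $\mathcal L$, and let $a>0$, $b\geq 0$. Assume that $G^n_{pj}(\cdot,\zeta)$ is $(b\,\mathcal E(\zeta),a\|\zeta\|^2)$-small for every $j$ and every $\zeta$ with spectrum in $\mathcal L$. Then, for any $\kappa\in(0,1]$, the function $\sum_jG_{pj}^n(\omega,\Psi^\omega_{pj}v)$ is*

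$$\Big((b+\kappa)\sup_{\omega\in\Omega}\sum_j\mathcal E(\Psi_{pj}^\omega v),\ \ (4\delta+\Gamma\sqrt a)\,\|v\|^2\Big)\text{-small},$$

*where $\Gamma=4K^2Hr^2(18\sqrt r/\kappa)^{r+2}$.*

We take $\mathcal M=\mathcal M_H$, $r=(2H+1)^K$ and $\kappa=1/H$, so that $2\le\Gamma\le e^{CH^{K+1}}$. Let $a_n=4\Gamma^2\delta^{2^{-n}}$. We show by induction on $n$ that, for every $p\neq\varnothing$ and every trigonometric polynomial $z$,

$$G_p^n(\cdot,z)\text{ is }\Big(\frac{2n}H\mathcal E(z),\ a_n\|z\|^2\Big)\text{-small}.\tag{8}$$

This is clear for $n=0$. Assume it for $n$. Let $u=\rho_p(z)$, and let $v$ be the part of $u$ with frequencies in $\mathcal M_H$. The function $v$ is real.

The first term of (5) is a constant, whose seminorm is at most $\delta\|z\|^2$. In the second term, we replace $u$ by $v$. The filters annihilate constants, so by (P1) and (4) the pointwise error is at most

$$2\|u\|\,\|u-\hat u(0)-v\|\le\frac{2\|u\|\sqrt{\mathcal D(u)}}H\le\frac{\mathcal E(z)}H.$$

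We now apply Lemma IV.3. By (4), $\sum_j\mathcal E(\Psi^\omega_{pj}v)\le\mathcal E(z)$. Since $5\delta+\Gamma\sqrt{a_n}\le a_{n+1}$, we obtain (8) for $n+1$.

A last application of the lemma, with $v=F$, shows that the function (6) is $\big((4D+2)/H,\ a_{D+1}\big)$-small. Lemma IV.1 controls the paths longer than $D$, so

$$\Delta_S\le\frac{8D+4}H+C(D+1)^{-\frac2{K+2}}+Ba_{D+1}.$$

We choose $D=\lfloor\sqrt H\rfloor\le H-1$. With Lemma IV.2, this gives Statement 1.

For an analytic transform, we take $\mathcal M=\mathcal M_H^a$. The same induction, with $\mathcal L=\mathcal M_H\cap\Lambda$, proves (8) for all $z$ such that $\rho_p(z)$ has spectrum in $\Lambda$. At the root, we have $\Psi^\omega_jF=\Psi_j^\omega v$ with $v=(2K)^{-1/2}\sum_ke_{\mathbf e_k}$, and we use $\mathcal L=\{\mathbf e_1,\dots,\mathbf e_K\}$. If $\zeta$ has spectrum in this set, then $|\zeta|$ is invariant under $\theta\mapsto\theta+(t,\dots,t)$, so its spectrum lies in $\Lambda$. The conclusion follows as before.

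If moreover $K=2$, then $\Lambda$ lies in a line, and we take $\mathcal M=\mathcal M_1^a$. By (P1), (P2) and (7), $G^D_j(\cdot,\zeta)$ is $(0,2\delta\|\zeta\|^2)$-small for such $\zeta$, whatever $D$ is. We apply Lemma IV.3 once, with $H=1$ and $r=2$, and let $D\to\infty$. This gives

$$\Delta_S\le4\kappa+CB\kappa^{-4}\sqrt\delta .$$

The choice $\kappa=\delta^{1/10}$ yields the last bound of Statement 3.

### C. The lower bounds

In this paragraph and in Appendices E and F, we describe finitely many filters by bounded Borel multipliers that vanish at 0. This is harmless. Truncation near $0$ and $\infty$, followed by mollification, gives smooth compactly supported multipliers that satisfy the same constraints and converge almost everywhere to the given ones. For $m\ne0$, the variable $m\cdot\omega$ has a density. So the limits in Lemma IV.2(a) converge as well, by dominated convergence.

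**Lemma IV.4** (Proof in Appendix D)**.** *Let $m_0,\dots,m_r\in\mathbb Z^K$ be distinct.*

*(a) Let $\mathcal N$ be a finite subset of the group generated by the $m_j-m_0$. For some $w\in\mathbb C^{r+1}$, no Fourier coefficient of $|\sum_jw_je_{m_j}|$ vanishes on $\mathcal N$.*

*(b) For some $t\in\mathbb C^{r+1}$,*

$$\sum_{I\subset\{0,\dots,r\}}(-1)^{r+1-|I|}\Big\|\sum_{j\in I}t_je_{m_j}\Big\|_{L^1}\ne0.$$

Let $\Pi$ be a cell such that $|(\mu-\nu)(\Pi)|\ge3\delta/4$. Let $m_*=(K-1,-1,\dots,-1)\in\Lambda$, a vector with no zero coordinate. We set $\mathcal N=2\mathcal M_H\cup\{m_*\}$ in the general case, and $\mathcal N=(\mathcal M_H\cap\Lambda)\cup\{m_*\}$ in the analytic case. In both cases, we can write

$$\Pi=\{\omega\in\Omega:\ \omega_k\in A'_k\text{ for all }k,\ \ m\cdot\omega\in A_m\text{ for all }m\in\mathcal N\}.$$

For $J\subset\{1,\dots,K\}$, let

$$u_J=\Big|\sum_{k\in J}\big(w_ke_{\mathbf e_k}+w_{-k}e_{-\mathbf e_k}\big)\Big|,$$

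and let $u=u_{\{1,\dots,K\}}$. By Lemma IV.4(a) and homogeneity, we can choose $|w_{\pm k}|\le(2K)^{-1/2}$ so that $\hat u$ does not vanish on $\mathcal N$. In the analytic case, we can also impose $w_{-k}=0$.

By Lemma IV.4(b), we can choose $(t_m)_{m\in\mathcal N}$, with $|t_m|\le|\hat u(m)|$, whose alternating sum $\gamma$ is nonzero. All these choices only depend on $K$ and $H$.

We fix an integer $L$ larger than $\max_{\mathcal N}|m|_\infty$ and than $2^{K+|\mathcal N|+3}B/(|\gamma|\delta)$. We cut $\Omega$ into $n^K$ equal cubes. A cube $Q$ is *good* if the intervals $m\cdot Q$, for $|m|_\infty\le L$, are pairwise disjoint.

The other cubes lie within $O(1/n)$ of finitely many hyperplanes. So their total volume is at most $\delta/(2B)$ for some $n=n(K,B,H,\delta)$. There is then a good cube $Q=\prod_kQ_k$ such that

$$|(\mu-\nu)(\Pi\cap Q)|\ge\delta|Q|/4.$$

For $J\subset\{1,\dots,K\}$ and $I\subset\mathcal N$, we define two multipliers by

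$$\hat\psi_J(\pm\xi)=\sqrt{2K}\,w_{\pm k}\quad\text{if }\xi\in A'_k\cap Q_k,\ k\in J,$$

$$\hat\psi'_I(\xi)=t_m/\hat u(m)\quad\text{if }\xi\in A_m\cap(m\cdot Q),\ m\in I,$$

and by zero elsewhere. They are bounded by 1. Let $s_{J,I}(\omega)$ be the second-order coefficient that they define on the torus, with the modulus as nonlinearity. We set

$$\Xi=\sum_{J,I}(-1)^{K-|J|+|\mathcal N|-|I|}\,s_{J,I}.$$

If $\omega_k\notin A'_k\cap Q_k$ for some $k$, then $s_{J,I}(\omega)$ does not depend on whether $k\in J$. So $\Xi(\omega)=0$.

Otherwise, $\omega\in Q$ and the first layer outputs $u_J$. As $\mathcal D(u_J)\le1$, the frequencies $|m|_\infty>L$ contribute at most $1/L$ in $L^2$ norm. Since $Q$ is good, $s_{J,I}(\omega)$ is within $1/L$ of

$$\Big\|\sum_{m\in I}t_m\frac{\hat u_J(m)}{\hat u(m)}1_{A_m}(m\cdot\omega)\,e_m\Big\|_{L^1}.$$

When $J$ is a proper subset, $\hat u_J(m_*)=0$, so the alternating sum of these norms over $I$ vanishes. When $J$ is the full set, it equals $\gamma1_\Pi(\omega)$. Therefore

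$$|\Xi-\gamma1_{\Pi\cap Q}|\le2^{K+|\mathcal N|}L^{-1}1_Q,\qquad\text{and}\qquad\Big|\int\Xi\,d(\mu-\nu)\Big|\ge\frac{|\gamma|\delta}{8n^K}.$$

One of the $2^{K+|\mathcal N|}$ integrals $\int s_{J,I}\,d(\mu-\nu)$ thus has modulus bounded below by a constant that only depends on $K,B,H,\delta$. By Lemma IV.2(a), this proves Statement 2 and its analytic version. $\square$

## Appendix A. Proof of Lemma IV.1

Let $W_k=\sum_{|p|=k}\|u_p^\omega\|^2$. By (4),

$$\sum_{|p|=k}s_p^2\le W_k-W_{k+1},\qquad\sum_{|p|=k}\mathcal D(u_p^\omega)\le1.$$

The first inequality of the lemma follows.

For $|p|\ge1$, the function $u_p^\omega$ is nonnegative, so all its Fourier coefficients are bounded by $s_p$. Separating the frequencies $|m|_\infty\le L$ from the others, we get, for $k\ge1$,

$$W_k\le(2L+1)^K(W_k-W_{k+1})+L^{-2}.$$

The sequence $(W_k)$ is nonincreasing and bounded by 1. Summing over $1\le k\le n$ gives $nW_n\le(2L+1)^K+nL^{-2}$. We take $L=\lceil n^{1/(K+2)}\rceil$. $\square$

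## Appendix B. Proof of Lemma IV.2

For a bounded function $v^\omega(\theta)$, let $\langle v\rangle^\mu_T$ be the process equal to $v^{\omega^n}(\theta^n+t\omega^n)$ during the $n$-th chord.

*(a)* The times $0$ and $-t$ belong to different chords with probability $\min(1,|t|/T)$. Hence

$$\Big(\mathbb E\big|\langle v\rangle^\mu_T\star\psi_p-\langle\Psi_pv\rangle^\mu_T\big|^2\Big)^{1/2}\le2\sup|v|\int|\psi_p(t)|\min(1,|t|/T)^{1/2}dt,$$

which tends to 0. By induction on $|p|$,

$$\mathbb E\big|U[p]X_T^\mu-\langle u_p\rangle_T^\mu\big|^2\to0.\tag{9}$$

This proves (a). The same argument applies to mixing networks.

*(b)* Fix $\epsilon>0$. Let $\mathcal P$ be the finite set of paths of length at most $n$ whose entries are at most $J$. We choose $n$ large by Lemma IV.1, then $J$ large by dominated convergence, so that

$$\int\sum_{p\in \mathcal P}\ \sum_{j:\,pj\notin \mathcal P}\|\Psi^\omega_{pj}u_p^\omega\|^2\,d(\mu+\nu)\le\epsilon^2.\tag{10}$$

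Let $S^q$ be the scattering transform defined by the subtree rooted at $q$. For $p\in \mathcal P$, we set

$$\mathcal B_pZ=\Big(\mathbb EZ,\ \big(S^{pj}\rho_{pj}(Z\star\psi_{pj})\big)_{j:\,pj\notin \mathcal P}\Big).$$

Then $SX$ is the concatenation of the vectors $\mathcal B_pU[p]X$, for $p\in \mathcal P$. By nonexpansiveness and (2),

$$\|\mathcal B_pZ-\mathcal B_pZ'\|^2\le|\mathbb E(Z-Z')|^2+\sum_{j:\,pj\notin \mathcal P}\mathbb E|(Z-Z')\star\psi_{pj}|^2\le\mathbb E|Z-Z'|^2.\tag{11}$$

The process $Y=\langle u_p-s_p\rangle_T^\mu$ is centered. Its covariance is

$$(1-|t|/T)_+\int\sum_{m\ne0}|\hat u_p^\omega(m)|^2e^{2\pi it\,m\cdot\omega}\,d\mu(\omega).$$

As $\mu$ has a density, the integral is the Fourier transform of an $L^1$ function. The spectral density of $Y$ is the convolution of this function with a Fejér kernel, and converges to it in $L^1$. Consequently,

$$\sum_{j:\,pj\notin \mathcal P}\mathbb E|Y\star\psi_{pj}|^2\ \to\ \int\sum_{j:\,pj\notin \mathcal P}\|\Psi_{pj}^\omega u_p^\omega\|^2d\mu.$$

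Together with (9), (10) and (11), this gives

$$\limsup_{T\to\infty}\big\|SX^\mu_T-(\mathcal B_p\langle s_p\rangle_T^\mu)_{p\in \mathcal P}\big\|\le\epsilon,$$

and the same holds for $\nu$.

The vector $\mathcal B_pZ$ only depends on the law of $Z$. We may therefore use a different coupling of $\langle s_p\rangle^\mu_T$ and $\langle s_p\rangle^\nu_T$ for each $p$. Let $q_\mu,q_\nu\ge0$ be the quantile functions of $s_p$ under $\mu$ and $\nu$. We use the same $\tau$ for both processes, and give them the values $q_\mu(V_n)$ and $q_\nu(V_n)$ on the $n$-th chord, where the $V_n$ are independent and uniform on $[0,1]$. By (11),

$$\|\mathcal B_p\langle s_p\rangle_T^\mu-\mathcal B_p\langle s_p\rangle_T^\nu\|^2\le\int_0^1|q_\mu-q_\nu|^2\le\int_0^1|q_\mu^2-q_\nu^2|.$$

The last integral equals $\int_0^\infty|\mu(s_p>x)-\nu(s_p>x)|\,2x\,dx$. So $d_S\le\sqrt{\Delta_S}+2\epsilon$, and we let $\epsilon\to0$.

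*(c)* We may assume $T\ge4\ell$, since $\|SX_T^\mu\|\le1$. Let $n=\lfloor\sqrt{T/\ell}\rfloor$. Let $E$ be the event that a change of chord occurs in $[-n\ell,n\ell]$. Its probability is $q=2n\ell/T$. Outside $E$, we have $U[p]X_T^\mu(0)=\langle u_p\rangle_T^\mu(0)$ for all $|p|\le n$.

Let $X^0$ be the process with $\tau=0$, and let $k\le n$. On $[-n\ell,n\ell]$, its $k$-th layer only depends on the restriction of $X^0$ to $[-2n\ell,2n\ell]$. The layers do not increase the norm of $L^2(\mathbb R)$, so

$$\sum_{|p|=k}\mathbb E\big(|U[p]X_T^\mu(0)|^21_E\big)=\frac1T\,\mathbb E\int_{-n\ell}^{n\ell}\sum_{|p|=k}|U[p]X^0|^2\le\frac{4n\ell}T\sup F^2=4Kq.$$

By the Cauchy–Schwarz inequality, each order $k<n$ contributes at most $Cq^2$ to $\sum_p|S[p]X_T^\mu-\int s_pd\mu|^2$. By (2) and Lemma IV.1, the orders $k\ge n$ together contribute at most $C(q+n^{-2/(K+2)})$. The total is at most $C(\ell/T)^{1/(K+2)}$.

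The same holds for $\nu$. Finally, $\sum_p|\int s_p\,d(\mu-\nu)|^2\le d_S^2$, by (a) and Fatou's lemma. $\square$

## Appendix C. Proof of Lemma IV.3

We write $G_j=G_{pj}^n$ and $z_j(\omega)=\Psi^\omega_{pj}v$. The Fourier coefficients of $z_j$ are $z_{j,m}=\hat v(m)\hat\psi_{pj}(m\cdot\omega)$.

Let $h=\kappa/(6\sqrt r)$. Let $R=2K^2H$, which bounds $|m\cdot\omega|$ for $m\in\mathcal M_H$ and $\omega\in\Omega$. For $k\in\mathbb Z$, we define

$$E_{j,k}=\{\omega\in\Omega:2^{k-1}<\max_m|z_{j,m}|\le2^k\},$$

$$A_{j,k}=\{\xi\in[-R,R]:\|v\|\,|\hat\psi_{pj}(\xi)|>h2^k\}.$$

The function to be studied is $\sum_{j,k}1_{E_{j,k}}G_j(\omega,z_j)$. On $E_{j,k}$, we have $2^{k-1}<\|z_j\|\le\sqrt r\,2^k$. Summing a geometric series and using (1), we get

$$\sum_{j,k}4^k|A_{j,k}|\le\frac{4\|v\|^2}{3h^2}\int_{-R}^R\sum_j|\hat\psi_{pj}|^2\le V\|v\|^2,\qquad V=\frac{3R}{h^2}.\tag{12}$$

Let $\eta>0$. We call $(j,k)$ *wide* if $|A_{j,k}|>\eta$, and *narrow* otherwise. Wide pairs have a bounded total weight, so we can discretize them. Narrow pairs rarely respond to two non-parallel frequencies at once.

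*Wide pairs.* On $E_{j,k}$, we round the real and imaginary parts of each $z_{j,m}$ towards zero, to multiples of $h2^k$. The resulting polynomial $\zeta$ satisfies $\|\zeta\|\le\|z_j\|$ and $\mathcal E(\zeta)\le\mathcal E(z_j)$. By (P1),

$$|G_j(\omega,z_j)-G_j(\omega,\zeta)|\le2\sqrt{2r}\,h2^k\|z_j\|\le\kappa\|z_j\|^2.$$

There are at most $(3/h)^{2r}$ possible values of $\zeta$. The part of $E_{j,k}$ where a given value occurs is the difference of two nested cells, because $z_{j,m}$ only depends on $m\cdot\omega$.

On each such part, we decompose $G_j(\cdot,\zeta)$ by the hypothesis. The total pointwise error there is at most $(b+\kappa)\mathcal E(z_j)$. By (7) and (12), the remaining terms have total seminorm at most

$$\sum_{(j,k)\text{ wide}}2(3/h)^{2r}\,a\,r4^k\le2ar(3/h)^{2r}\,\frac V\eta\,\|v\|^2.\tag{13}$$

*Narrow pairs.* For each line $\lambda$ through the origin that meets $\mathcal L$, let $z_j^\lambda$ be the part of $z_j$ with spectrum in $\lambda$. We define $E^\lambda_{j,k}$ like $E_{j,k}$, with $z_j^\lambda$ in place of $z_j$, and set

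$$g_\lambda=\sum_{(j,k)\text{ narrow}}1_{E_{j,k}^\lambda}G_j(\omega,z_j^\lambda).$$

By (P2), $g_\lambda$ is a function of $m\cdot\omega$, for any $m\in\lambda\cap\mathcal L$. By (P1) and (1), $|g_\lambda|\le2\sum_{m\in\lambda}|\hat v(m)|^2$. So (7) gives

$$\sum_\lambda[g_\lambda]\le4\delta\|v\|^2.\tag{14}$$

It remains to bound, for each narrow pair, the difference

$$d_{j,k}=1_{E_{j,k}}G_j(\omega,z_j)-\sum_\lambda1_{E_{j,k}^\lambda}G_j(\omega,z_j^\lambda).$$

Let $Q_{j,k}\subset\Omega$ be the set where $|z_{j,m}|$ and $|z_{j,m'}|$ both exceed $h2^k$, for some non-parallel $m,m'$.

Outside $Q_{j,k}$, the set $E_{j,k}$ is the disjoint union of the $E_{j,k}^\lambda$, because $h<1/2$. On $E^\lambda_{j,k}\setminus Q_{j,k}$, we have $\|z_j-z_j^\lambda\|\le\sqrt r\,h2^k$. So (P1) gives $|d_{j,k}|\le\kappa\|z_j\|^21_{E_{j,k}}$ outside $Q_{j,k}$.

On $Q_{j,k}$, we use the bound $|d_{j,k}|\le2r4^k$. Two non-parallel integer vectors have a $2\times2$ minor of modulus at least 1. Integrating first over the two corresponding coordinates, we get

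$$|\{\omega\in\Omega:m\cdot\omega\in A_{j,k},\ m'\cdot\omega\in A_{j,k}\}|\le|A_{j,k}|^2.$$

Thus $|Q_{j,k}|\le r^2\eta|A_{j,k}|$. By (7) and (12),

$$\Big[\sum_{(j,k)\text{ narrow}}1_{Q_{j,k}}d_{j,k}\Big]\le2r^3\eta V\|v\|^2.\tag{15}$$

*Conclusion.* For fixed $j$, the sets $E_{j,k}$ are disjoint. So the pointwise errors add up to at most $(b+\kappa)\sum_j\mathcal E(z_j)$. We choose $\eta=\sqrt a\,(3/h)^r/r$. The sum of (13), (14) and (15) is then

$$\big(4\delta+4r^2V(3/h)^r\sqrt a\big)\|v\|^2\le(4\delta+\Gamma\sqrt a)\|v\|^2.\qquad\square$$

## Appendix D. Proof of Lemma IV.4

Assume $w_0>\sum_{j\ge1}|w_j|$, and let $w'=(w_1,\dots,w_r)$. Expanding $|1+y|=(1+y)^{1/2}(1+\bar y)^{1/2}$ gives the absolutely convergent series

$$\Big|\sum_jw_je_{m_j}\Big|=\sum_{\alpha,\beta\in\mathbb N^r}b_\alpha b_\beta\,w_0^{1-|\alpha|-|\beta|}\,(w')^\alpha(\overline{w'})^\beta\ e_{\sum_j(\alpha_j-\beta_j)(m_j-m_0)},$$

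where $b_\alpha=\binom{1/2}{|\alpha|}\frac{|\alpha|!}{\alpha!}\ne0$.

*(a)* Take $w_0=1$. For $m\in\mathcal N$, the coefficient of $e_m$ is a nonzero power series in $(w',\overline{w'})$. A finite product of nonzero real-analytic functions on a connected open set is not identically zero.

*(b)* The terms with $0\notin I$ do not depend on $t_0$. For $t_0\in\{1,2\}$ and small $t_1,\dots,t_r$, we expand the other terms as above and integrate over $\mathbb T^K$. Their alternating sum keeps exactly the monomials in which every index $j\ge1$ appears.

The coefficient of $\prod_{j\ge1}|t_j|^2$ is $b_{(1,\dots,1)}^2\,t_0^{1-2r}$. It takes different values for $t_0=1$ and $t_0=2$, so the full sum cannot vanish identically. $\square$

## Appendix E. Proof of Theorem III.3

By Lemma IV.4(a), we can choose $|w_k|\le1$ such that $u=K^{-1/2}|\sum_kw_ke_{\mathbf e_k}|$ satisfies $\hat u(m_*)\ne0$, where $m_*=(K-1,-1,\dots,-1)$. Let

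$$v=\sum_{m\equiv(-1,\dots,-1)\bmod K}\hat u(m)e_m.$$

This function is nonzero, and has zero mean.

We cut each interval $[2k-1,2k]$ into $n=2^d$ equal pieces, labelled by the elements of $\{1\}\times\{0,1\}^d\subset(\mathbb Z/K\mathbb Z)^{d+1}$. This divides $\Omega$ into cubes, with labels $a=(a_1,\dots,a_K)$. Let $\mathcal A$ be a nonempty set of labels, and $A$ the union of the corresponding cubes.

The channels are the elements $c=(c_1,\dots,c_K)$ of $\mathcal I=((\mathbb Z/K\mathbb Z)^{d+1})^K$. On the piece $a_k$ of the $k$-th interval, we set

$$\hat\psi_c=\sqrt{2/|\mathcal I|}\ w_k\,e^{2\pi i\,c_k\cdot a_k/K},$$

and we set $\hat\psi_c=0$ outside these intervals. These filters are analytic and satisfy (1). When $\omega$ lies in the cube $a$,

$$|\Psi^\omega_cF|=|\mathcal I|^{-1/2}\sum_m\hat u(m)\,e^{2\pi i\sum_km_k\,c_k\cdot a_k/K}\,e_m.$$

Let $P^0_{b,c}=|\mathcal I|^{-1/2}e^{2\pi i\sum_kc_k\cdot b_k/K}$, for $b\in\mathcal A$. The rows of $P^0$ are orthonormal.

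In the sum $\sum_cP^0_{b,c}|\Psi_c^\omega F|$, the frequency $m$ survives exactly when $m_ka_k+b_k\equiv0 \bmod K$ for all $k$. The first coordinate of this condition forces $m_k\equiv-1$, and the others then force $a=b$. Hence

$$\sum_cP^0_{b,c}\,|\Psi^\omega_cF|=1_{a=b}\,v.$$

Let $P$ be the product of the unitary Fourier matrix of size $|\mathcal A|$ with $P^0$. Let $\hat\psi'=1$ outside the origin. On the torus, every output channel then has modulus $|\mathcal A|^{-1/2}|v|\,1_A(\omega)$.

The limit of $\Theta X_T^\mu$ is therefore the vector whose $|\mathcal A|$ entries all equal $|\mathcal A|^{-1/2}\|v\|_{L^1}\mu(A)$, up to an arbitrarily small error due to the smoothing of the filters. Up to this error, the limits for $\mu$ and $\nu$ are at distance

$$\|v\|_{L^1}\,|\mu(A)-\nu(A)|.\tag{16}$$

For $d$ large, some such $A$ achieves at least half of the total variation distance. So $c_K=\|v\|_{L^1}/3$ is suitable. $\square$

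When $K=2$, we can take $w=(1,1)$. There are then $4n^2$ channels. With $t=\theta_1-\theta_2$,

$$v=\frac{|\cos\pi t|-|\sin\pi t|}{\sqrt2},\qquad\|v\|_{L^1}=\frac{4-2\sqrt2}\pi>0.37.\tag{17}$$

## Appendix F. Proof of Theorems III.4 and III.5

Here $K=2$ and $\Omega=[1,2]\times[3,4]$.

**Lemma F.1.** *Assume that $\mathcal M$ is covered by $r$ lines through the origin, with unit normal vectors $v_1,\dots,v_r$. Let $\Phi$ be smooth on $\Omega$, and $\Phi^*=\partial_{v_1}\cdots\partial_{v_r}\Phi$. Assume that $|\partial_1\Phi^*|\ge\beta>0$, and that $\partial_1^2\Phi^*$ does not change sign. Then, for any $\mathcal M$-cell $\Pi$ and any $\iota\in\{0,1\}$,*

$$\Big|\,|\Pi\cap\Omega_N^\iota|-\tfrac15|\Pi|\,\Big|\le C\,2^r(\beta N)^{-2^{-r-1}}.$$

*Proof.* Let $f$ be bounded and vanish outside $\Omega$. Let $g$ be bounded by 1 and invariant in the direction of a unit vector $v$. We integrate first along $v$, and apply the Cauchy–Schwarz inequality in the orthogonal direction. As $\Omega$ has diameter $\sqrt2$, this gives

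$$\Big|\frac14\int fg\Big|^2\le\mathbb E_t\Big|\frac14\int f(\omega+tv)\overline{f(\omega)}\,d\omega\Big|,$$

where $t$ is uniform on $[-\sqrt2,\sqrt2]$.

The function $1_\Pi$ is the product of $1_\Omega$ and of $r$ such functions $g$, one for each $v_j$. Their invariance is preserved by the operation $g\mapsto g(\cdot+tv)\bar g$. We remove them one at a time, using Jensen's inequality, and obtain

$$\Big|\frac14\int_\Pi e^{2\pi i\lambda\Phi}\Big|^{2^r}\le\mathbb E_{t_1,\dots,t_r}\Big|\int_{\Omega_t}e^{2\pi i\lambda\Phi_t}\Big|.$$

Here $\Omega_t$ is the rectangle of points $\omega$ such that $\omega+\sum_jy_jt_jv_j\in\Omega$ for all $y\in[0,1]^r$, and

$$\Phi_t(\omega)=t_1\cdots t_r\int_{[0,1]^r}\Phi^*\Big(\omega+\sum_jy_jt_jv_j\Big)dy.$$

Van der Corput's lemma states that $|\int e^{2\pi i\phi}|\le1/y$ on any interval where $\phi'$ is monotone and $|\phi'|\ge y$. We apply it in the variable $\omega_1$, and combine it with the trivial bound 1. The integral over $\Omega_t$ is then at most $|\lambda\beta t_1\cdots t_r|^{-1/2}$. As $\mathbb E|t_j|^{-1/2}\le2$,

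$$\Big|\int_\Pi e^{2\pi i\lambda\Phi}\Big|\le6\,(\beta|\lambda|)^{-\gamma},\qquad\gamma=2^{-r-1}.$$

The indicator of $\Omega_N^\iota$ is a periodic function of $N\Phi$, with mean $1/5$. Its $k$-th Fourier coefficient has modulus at most $1/(\pi|k|)$, and its Fourier series converges boundedly. We apply the last estimate with $\lambda=kN$, and use $\sum_{k\ge1}k^{-1-\gamma}\le1+1/\gamma$. $\square$

Taking $\Pi=\Omega$ shows that $|\Omega^\iota_N|\to1/5$. So, for large $N$, the densities of $\mu_N$ and $\nu_N$ are bounded by $B=6$, and

$$\|\mu_N-\nu_N\|_{\mathcal M}\le C\,2^r(\beta N)^{-2^{-r-1}}.\tag{18}$$

### A. Proof of Theorem III.4

On a square of side $1/n$, the function $N\omega_2/\omega_1$ varies by at most $5N/n$. If $n$ is the least power of two above $17N$, no square meets both $\Omega_N^0$ and $\Omega_N^1$. Some union $A$ of squares then has $\mu_N(A)=1$ and $\nu_N(A)=0$. Statement 1 follows from (16) and (17).

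The elements of $\mathcal M_H$ span $r$ distinct lines, with $H\le r\le4H^2$. One of the normal vectors is $v_1=(0,1)$. The others have a first coordinate of modulus at least $1/(2H)$. Since $\partial_{v_1}\Phi=1/\omega_1$, the function $\Phi^*$ is a constant multiple of $\omega_1^{-r}$, and Lemma F.1 applies with $\beta=(4H)^{-r}$. The factor $\beta^{-2^{-r-1}}$ is bounded, so (18) gives

$$\|\mu_N-\nu_N\|_{\mathcal M_H}\le C\,2^{4H^2}N^{-2^{-4H^2-1}}.$$

We choose $H=\lfloor\frac13\sqrt{\log\log N}\rfloor$. Then $2^{-4H^2-1-H}\ge(\log N)^{-1/2}$, and Theorem III.1 yields

$$d_S(\mu_N,\nu_N)^2\le CH^{-1/4}+Ce^{CH^3-\sqrt{\log N}}\le C(\log\log N)^{-1/8}.$$

For $\mathcal M_1^a$, we have $r=3$, and (18) bounds the cut distance by $CN^{-1/16}$. Analytic transforms thus satisfy $d_S^2\le CN^{-1/160}$. This proves Statement 2.

Statement 3 follows from Lemma IV.2(c). $\square$

### B. Proof of Theorem III.5

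For $\mathcal M_1^a$, the normal vectors are $(0,1)$, $(1,0)$ and $(1,1)/\sqrt2$. So $\Phi^*=24\sqrt2(\omega_1+\omega_2)$, and (18) gives $\|\mu_N-\nu_N\|_{\mathcal M_1^a}\to0$. Theorem III.1 settles the case of analytic transforms.

For a transform with a single layer, the functions $G_j^1(\cdot,\zeta)$ are constant. We apply Lemma IV.3 at the root, with $\mathcal M=\mathcal L=\{\pm\mathbf e_1,\pm\mathbf e_2\}$, $b=0$ and $a=\delta$. We get

$$\Delta_S\le4\kappa+B(4\delta+\Gamma\sqrt\delta),$$

where $\Gamma$ only depends on $\kappa$, and $\delta\le\|\mu_N-\nu_N\|_{\mathcal M_1^a}$. We let $N\to\infty$, then $\kappa\to0$.

Finally, let $A=\{\xi\in[4,6]:\operatorname{dist}(N\xi^4,\mathbb Z)\le1/10\}$. We set $\hat\psi(\xi)=1_{[1,4]}(|\xi|)$ and $\hat\psi'(\xi)=1_A(|\xi|)$. These multipliers are real and even, so smoothing them with an even kernel gives real-valued filters. The first layer outputs

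$$|F|=2\,|\cos\pi(\theta_1+\theta_2)|\,|\cos\pi(\theta_1-\theta_2)|.$$

This function has norm 1 and mean $8/\pi^2$. Its Fourier coefficients at $\pm(1,1)$ and $\pm(1,-1)$ equal $8/(3\pi^2)$.

On $\Omega_N^0$, the second filter keeps the frequency $(1,1)$. The second-order coefficient is then at least $8/(3\pi^2)>0.27$.

On $\Omega_N^1$, it removes the frequencies $0$, $\pm(1,1)$ and $\pm(1,-1)$. The coefficient is then at most $\big(1-\frac{832}{9\pi^4}\big)^{1/2}<0.226$.

The difference exceeds $1/25$. $\square$
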